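# Orienting Causal Forests from Their Weakest Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing data from a linear structural causal model (SCM) does not erase all information about edge directions. Ormaniec et al. (2025) show that, for forests with equal noise variances and weights of magnitude above one, at most one edge remains ambiguous in each undirected component of the Markov equivalence class. Their proof combines the trek rule, a case analysis of chains, and an induction over longest paths. We give a short proof that needs none of these steps. It shows directly that all other edges of a component point away from its least correlated edge. The same graph lemma also gives a short proof of their nonidentifiability theorem for internally-standardized SCMs (iSCMs). With partial correlations in place of correlations, the orientation rule extends to tree components of arbitrary equivalence classes.

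## 1 Introduction

Causal discovery methods are mostly tested on simulated data, so it matters what a simulator reveals about its own graph. In commonly simulated linear SCMs, variances tend to grow from causes to effects (Reisach et al., 2021). Rescaling every variable to unit variance hides this growth, but a trace of it survives in the correlations (Reisach et al., 2023).

Ormaniec et al. (2025) turn this observation into an identifiability theorem. Their main result, Theorem 3, concerns standardized linear SCMs on forests with equal noise variances and large weights. It states that the distribution determines all edge directions, with at most one exception per undirected component of the Markov equivalence class (MEC). Their Theorem 4 shows that, for Gaussian noise, this effect disappears when each variable is standardized as it is generated.

In this work, we prove both theorems in full by shorter arguments. The main one is as follows. If an edge $i\to j$ of a forest is undirected in the MEC, then $i$ is the only parent of $j$, so the squared correlation across the edge is $1-\sigma^2/\operatorname{Var}[x_j]$. Large weights make variances increase downstream, and these correlations increase with them. The weakest edge of a component therefore starts at its root, and all other edges point away from it.

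Section 3 defines the resulting orientation rule, and Section 4 states the results. We number Theorems 3 and 4 as in the original paper.

## 2 Background and Related Work

We first fix the models and graph terminology. We then describe the existing proofs and the ideas that we borrow.

**Structural causal models.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$, and let $\mathrm{pa}(j)$ be the parents of $j$. A linear SCM with equal noise variances is given by

$$x_j := \sum_{i\in\mathrm{pa}(j)} w_{i,j}\,x_i+\varepsilon_j, \tag{SCM}$$

where the $\varepsilon_j$ are independent and $\operatorname{Var}[\varepsilon_j]=\sigma^2\in(0,\infty)$. We count each node among its own ancestors. Each $x_i$ is a function of the noise variables of its ancestors, so $\varepsilon_j$ is independent of the parents of $x_j$. The DAG is a *forest* if its skeleton, the underlying undirected graph, has no cycle. We call a node with at least two parents a *collider*.

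**Standardization.** A *standardized SCM* generates $\mathbf x$ as above and reports $x_j^s:=(x_j-\mathbb E[x_j])/\sqrt{\operatorname{Var}[x_j]}$. Its distribution $p(\mathbf x^s)$ determines the correlations

$$\rho_{i,j}:=\operatorname{Cov}[x_i^s,x_j^s]=\operatorname{Corr}[x_i,x_j].$$

A linear *iSCM* (Ormaniec et al., 2025) instead passes standardized values to the children and reports $\widetilde{\mathbf x}$:

$$x_j := \sum_{i\in\mathrm{pa}(j)} w_{i,j}\,\widetilde x_i+\varepsilon_j,\qquad \widetilde x_j:=\frac{x_j-\mathbb E[x_j]}{\sqrt{\operatorname{Var}[x_j]}}. \tag{iSCM}$$

Herman et al. (2025) and Reisach et al. (2026) study which exploitable patterns remain in iSCM data.

**Markov equivalence.** A *v-structure* is a pair of edges $i\to j\leftarrow k$ with $i$ and $k$ nonadjacent. The MEC of $\mathcal G$ consists of the DAGs with the same skeleton and the same v-structures (Verma & Pearl, 1990). It is represented by the partially directed graph $\widetilde{\mathcal G}$, in which an edge is directed exactly when all members agree on its direction. An *undirected component* is a connected component of the graph formed by the undirected edges of $\widetilde{\mathcal G}$. If $\mathcal G$ is a forest, each such component is a tree.

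**Identifiability.** Before standardization, equal noise variances identify the whole DAG (Peters & Bühlmann, 2014), and a root can be found by minimizing the variance (Chen et al., 2019). For standardized forests, the only proof we know is that of Ormaniec et al. (2025, Appendix C). It has four stages:

1. Rewrite the standardized model as an SCM and apply the trek rule (Wright, 1934).
2. Compute and compare covariances in three configurations of three nodes.
3. Orient chains, treating ties separately and otherwise proving that the weakest edge is unique.
4. Orient trees by strong induction, using a longest chain, the first rule of Meek (1995), and the decomposition of MECs by Andersson et al. (1997).

We keep two of their insights: correlations increase downstream, and on a chain only the weakest edge can remain ambiguous. We derive the first from the fraction of cause-explained variance, whose growth Reisach et al. (2023) describe. This replaces stages 1 and 2. We then minimize once over the whole component, much as Chen et al. (2019) minimize over nodes. This replaces stages 3 and 4.

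For iSCMs, the original proof compares covariances path by path. We instead adapt the root-independent factorization of tree distributions (Chow & Liu, 1968; Meilă & Jordan, 2000).

## 3 The Weakest-Edge Rule

### 3.1 Definition

Let $e$ and $f$ be distinct edges of a tree. After deleting $f$, exactly one of its endpoints is still connected to $e$. We say that $f$ *points away from* $e$ if this endpoint is its tail. This notion does not depend on the direction of $e$.

> **Weakest-edge rule.** In each undirected component of $\widetilde{\mathcal G}$ that has an edge, choose an edge $e=\{j,k\}$ minimizing $|\rho_{j,k}|$, breaking ties arbitrarily. Direct all other edges of the component away from $e$.

The rule reads only $\widetilde{\mathcal G}$ and $p(\mathbf x^s)$. It does not need the weights or $\sigma^2$.

### 3.2 Colliders in Forests

Both theorems rest on one elementary fact, familiar from the study of polytrees (Rebane & Pearl, 1987).

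**Lemma 1 (Colliders keep their parents).** *A collider of a forest $\mathcal G$ has the same parents in every DAG of the MEC. In particular, if an edge $i\to j$ of $\mathcal G$ is undirected in $\widetilde{\mathcal G}$, then $\mathrm{pa}(j)=\{i\}$.*

Every undirected edge thus corresponds to a regression on a single variable.

## 4 Analysis

We first compare the correlations of consecutive edges and then turn to identifiability. All statements concern population distributions. Appendix A contains the complete proofs.

### 4.1 Behavior Along Directed Paths

Consider the chain $1\to2\to3$ with both weights equal to $2$ and $\sigma^2=1$. The variances are $1$, $5$, and $21$. Each child owes one unit of its variance to noise and the rest to its parent, so $\rho_{1,2}^2=4/5$ and $\rho_{2,3}^2=20/21$. The general case works in the same way.

**Lemma 2 (Correlations increase downstream).** *Consider (SCM) on a forest $\mathcal G$. If both edges of a path $i\to j\to k$ are undirected in $\widetilde{\mathcal G}$ and $|w_{j,k}|\ge1$, then $|\rho_{i,j}|<|\rho_{j,k}|$.*

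### 4.2 Identifiability

By Lemma 2, no edge of a component can come directly before its weakest edge. This forces all the other directions.

**Theorem 3 (Partial identifiability of standardized forests).** *Consider a standardized linear SCM on a forest $\mathcal G$, with equal noise variances and $|w_{i,j}|\ge1$ on every edge. Every direction assigned by the weakest-edge rule agrees with $\mathcal G$. Hence $p(\mathbf x^s)$ and $\widetilde{\mathcal G}$ determine $\mathcal G$ up to the direction of at most one edge per undirected component.*

The original statement assumes $|w_{i,j}|>1$, so it is contained in Theorem 3. As there, the noise need not be Gaussian.

In an iSCM, every parent enters with unit variance. The joint distribution of a node and its only parent then depends only on the weight and the noise, and for Gaussian noise it is symmetric in the two variables. Lemma 1 turns this local symmetry into a global one.

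**Theorem 4 (Nonidentifiability of Gaussian iSCMs on forests).** *Consider a linear iSCM on a forest $\mathcal G$ with Gaussian noise of equal variances, and let $\mathcal G'$ be any DAG in its MEC. The linear Gaussian iSCM on $\mathcal G'$ with the same noise variance and the same weight on each skeleton edge has the same distribution $p(\widetilde{\mathbf x})$.*

Ormaniec et al. (2025) also remark that partial identifiability holds for tree components of arbitrary MECs. Their argument uses that no directed edge enters the component, which can fail outside forests. The conclusion still holds once the outside parents are regressed out. Below, the *partial correlation* given $\mathbf x_P$ is the correlation of the residuals from least-squares regression on $\mathbf x_P$ and a constant. It is unchanged by standardization.

**Corollary 5 (Tree components of arbitrary MECs).** *Consider a standardized linear SCM with equal noise variances on any DAG $\mathcal G$. Let $C$ be an undirected component that is a tree and whose edges have $|w_{i,j}|\ge1$. Let $P$ be the set of nodes with a directed edge into $C$ in $\widetilde{\mathcal G}$. Then the weakest-edge rule is correct on $C$ when applied to partial correlations given $\mathbf x^s_P$.*

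Appendix B shows that the exceptional edge and the weight threshold in Theorem 3 cannot be improved, and that ordinary correlations do not suffice in Corollary 5.

## 5 Conclusions

We gave short proofs of the two identifiability theorems of Ormaniec et al. (2025). They support two takeaways.

**One minimum orients a component.** The correlation across an undirected edge reveals the unstandardized variance of its child in units of $\sigma^2$. With large weights, the smallest of these values places the root of the component at one of two adjacent nodes.

**Internal standardization makes the same edges symmetric.** In a Gaussian iSCM on a forest, every edge that does not enter a collider contributes a factor to the density that is unchanged by reversing the edge. All other edges are fixed throughout the MEC.

## Appendix A: Proofs

### A.1 Partial Identifiability of Standardized SCMs

This subsection is the entire proof of the main theorem.

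**Proof of Lemma 1.** Let $j$ be a collider of $\mathcal G$, and let $\mathcal G'$ be in the MEC. No two parents of $j$ are adjacent, since the skeleton has no triangle. Every edge into $j$ therefore lies in a v-structure and also enters $j$ in $\mathcal G'$. Then $j$ is a collider of the forest $\mathcal G'$, and exchanging the two DAGs shows that the parent sets are equal. In particular, all edges into a collider are directed in $\widetilde{\mathcal G}$. ∎

**Proof of Lemma 2.** By Lemma 1, $x_j=w_{i,j}x_i+\varepsilon_j$, where $\varepsilon_j$ is independent of $x_i$. Hence $\operatorname{Cov}[x_i,x_j]=w_{i,j}\operatorname{Var}[x_i]$, and

$$\operatorname{Var}[x_j]=w_{i,j}^2\operatorname{Var}[x_i]+\sigma^2,\qquad \rho_{i,j}^2=\frac{w_{i,j}^2\operatorname{Var}[x_i]}{\operatorname{Var}[x_j]}=1-\frac{\sigma^2}{\operatorname{Var}[x_j]}. \tag{1}$$

Both identities also hold for $j\to k$. Since $|w_{j,k}|\ge1$, the first gives $\operatorname{Var}[x_k]>\operatorname{Var}[x_j]$. The second then gives $\rho_{j,k}^2>\rho_{i,j}^2$. ∎

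**Proof of Theorem 3.** Let $e$ be a weakest edge of an undirected component $C$, and let $j\to k$ be its direction in $\mathcal G$. No edge of $C$ enters $j$, since by Lemma 2 it would be weaker than $e$.

Now follow any path in $C$ that starts at $j$. Its first edge points forward. If a later edge pointed backward, the first such edge would meet its predecessor head to head, contradicting Lemma 1. So all edges of $C$ point away from $j$. Since $j$ is an endpoint of $e$, all edges of $C$ other than $e$ point away from $e$. ∎

### A.2 Nonidentifiability of iSCMs

**Proof of Theorem 4.** Centering removes the noise means, so we take them to be zero. Two distinct parents of a node $j$ have no common ancestor. Otherwise, the skeleton would contain a path between them that avoids $j$, and hence a cycle through $j$. The standardized parents are therefore uncorrelated, which gives

$$s_j^2:=\operatorname{Var}[x_j]=\sigma^2+\sum_{i\in\mathrm{pa}(j)}w_{i,j}^2 .$$

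Given the values $z_i$ of the observed variables before it in a topological order, $\widetilde x_j$ is Gaussian with mean $\sum_{i\in\mathrm{pa}(j)} w_{i,j}z_i/s_j$ and variance $\sigma^2/s_j^2$. Write this conditional density as $\varphi(z_j)\,q_j(\mathbf z)$, where $\varphi$ is the standard normal density. The joint density is

$$p(\mathbf z)=\prod_{j}\varphi(z_j)\prod_j q_j(\mathbf z). \tag{2}$$

Besides $\sigma^2$, the function $q_j$ is determined by the parents of $j$ and their weights. If $j$ has no parent, then $q_j=1$. If $j$ has a single parent $i$, put $r=w_{i,j}/\sqrt{w_{i,j}^2+\sigma^2}$. The conditional distribution is $\mathcal N(rz_i,1-r^2)$, so

$$q_j(\mathbf z)=\frac1{\sqrt{1-r^2}}\exp\left(\frac{2rz_iz_j-r^2(z_i^2+z_j^2)}{2(1-r^2)}\right), \tag{3}$$

which is symmetric in $z_i$ and $z_j$.

All of this also applies to $\mathcal G'$. By Lemma 1, the two DAGs have the same colliders with the same parents, so their collider factors in (2) agree. Each remaining skeleton edge contributes exactly one factor (3) in either DAG, whatever its direction. The two densities are equal. ∎

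### A.3 Tree Components of Arbitrary MECs

Here we use one more published fact: $\widetilde{\mathcal G}$ is a chain graph (Andersson et al., 1997, Theorem 4.1). That is, it has no cycle that contains a directed edge and traverses all of its directed edges forward.

**Proof of Corollary 5.** By the chain graph property, no directed edge of $\widetilde{\mathcal G}$ joins two nodes of $C$, and no node of $P$ has an ancestor in $C$ in the DAG $\mathcal G$. Hence the subgraph $\mathcal G_C$ induced on $C$ has skeleton $C$, and the noise variables of $C$ are independent of $\mathbf x_P$. Moreover, every parent of a node of $C$ lies in $C$ or in $P$.

For $j\in C$, let $y_j$ be the residual of $x_j$ after regression on $\mathbf x_P$ and a constant. Taking residuals is linear, so (SCM) gives

$$y_j=\sum_{i\in\mathrm{pa}(j)\cap C}w_{i,j}\,y_i+\big(\varepsilon_j-\mathbb E[\varepsilon_j]\big).$$

This is a linear SCM on the tree $\mathcal G_C$ with equal noise variances. It has no v-structure, since one would also be a v-structure of $\mathcal G$ and thus be directed in $\widetilde{\mathcal G}$. Directing $C$ away from any of its nodes also gives a DAG without v-structures, so the MEC of $\mathcal G_C$ is represented by the undirected tree $C$. Applying Theorem 3 to $\mathbf y$ proves the claim. ∎

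## Appendix B: Limits of the Rule

All three examples use standard Gaussian noise.

**One edge can remain ambiguous.** On two nodes, both directions of an edge with weight $w$ give the standardized bivariate Gaussian with correlation $w/\sqrt{w^2+1}$.

**The weight threshold cannot be lowered.** Give the chain $1\to2\to3$ the weights $\alpha\ge1$ and $\beta=\alpha/\sqrt{\alpha^2+1}$. This is the boundary case of the three-node inequality of Ormaniec et al. (2025). Then $\operatorname{Var}[x_2]=\operatorname{Var}[x_3]=\alpha^2+1$, so the positive correlations $\rho_{1,2}$ and $\rho_{2,3}$ are equal by (1). Exchanging nodes $1$ and $3$ therefore preserves $p(\mathbf x^s)$ while reversing both edges. Since $\beta\to1$ as $\alpha\to\infty$, Theorem 3 fails for every threshold below $1$.

**Outside parents must be accounted for.** Take two root nodes $a$ and $b$, write $u=x_a+x_b$, and set

$$x_1:=2u+\varepsilon_1,\qquad x_2:=2x_1+2u+\varepsilon_2,\qquad x_3:=2x_2-12u+\varepsilon_3 .$$

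The v-structures are $a\to j\leftarrow b$ for $j=1,2,3$, and the path $1-2-3$ is an undirected component. Substitution gives $x_2=6u+2\varepsilon_1+\varepsilon_2$ and $x_3=4\varepsilon_1+2\varepsilon_2+\varepsilon_3$. Hence $\rho_{1,2}^2=676/693$ and $\rho_{2,3}^2=100/1617$, so ordinary correlations select $\{2,3\}$ and wrongly give $2\to1$. The squared partial correlations given $x_a,x_b$ are $4/5$ and $20/21$. They select $\{1,2\}$ and correctly give $2\to3$.
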